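# Query Complexity of Metric Non-Collapse for Geometrically Supervised Latent World Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bensoussan, Phung and Tran proved that a sampled local–global hinge prevents collapse in latent control models. We ask how many encoder evaluations any such regularizer needs. States are uniform on the unit ball of $\mathbb R^d$, $d\ge6$, and encoders have Lipschitz budget $K$, larger than an absolute constant. The task is to distinguish $1$-co-Lipschitz encoders from encoders for which every decoder has constant mean-square error. We prove that its query complexity, in the worst case over the latent dimension, is $\binom{d+\lceil K^2\rceil}{d}^{\Theta(1)}$. For fixed $K$ and large $d$ this is $d^{\Theta(K^2)}$. The lower bound is unconditional. It holds in latent dimension $O(d\log K)$, with exact state supervision and adaptive access to all derivatives and linear measurements. The upper bound is attained by the separated-pair hinge with pairs mined from a polynomial surrogate. In contrast, a penalty that uses independent states and always vanishes on co-Lipschitz encoders needs $(cK)^{d/2}$ samples, and the original hinge needs $(cK)^d$. The upper bounds concern average decoding error and count evaluations, not running time.

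## 1. Introduction

A planner that works in latent space cannot separate two states with the same code. Prediction loss does not prevent this, so joint-embedding predictive architectures (JEPAs) add a penalty against collapse. The penalty sees the encoder at finitely many states. This paper determines how many it must see.

Consider a controlled system and a latent model,
$$s_{t+1}=G(s_t,a_t),\qquad \psi=\Phi\circ H,\qquad \psi(s_{t+1})\approx F(\psi(s_t),a_t).$$
Here $H$ is the observation map, $\Phi$ the encoder and $F$ the latent transition. Bensoussan, Phung and Tran [1] add to the prediction loss a multiple of the hinge
$$\frac1n\sum_{i=1}^n\big[\kappa-\|D\psi(\xi_i)v_i\|\big]_+^2+\frac1n\sum_{i=1}^n\big[\alpha-\|\psi(\zeta_i)-\psi(\zeta_i')\|\big]_+^2. \tag{1.1}$$
The states $\xi_i$ and unit directions $v_i$ are random. The pairs $(\zeta_i,\zeta_i')$ consist of independent states conditioned to be at distance at least $\rho$. Under regularity, coverage and approximation hypotheses, they prove that with high probability every approximate minimizer is co-Lipschitz. Their condition on $n$ involves the power $2d+2$ of a margin, where $d$ is the state dimension.

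A pointwise conclusion must cost exponentially many evaluations, since a defect can hide in a small ball (Remark 3.4). That leaves open the case of a defect affecting most states. One could hope to exclude it cheaply with a better penalty, adaptive sampling or higher derivatives.

**Statement of novelty.** We determine the cost of excluding such a defect, up to an absolute constant in the exponent. The main construction is a smooth random encoder that identifies most states with distant partners, yet cannot be told from a bi-Lipschitz encoder with few queries. Earlier counterexamples defeat particular objectives. This one applies to every procedure that evaluates the encoder.

The contributions are:

1. a lower bound for adaptive procedures, based on a hidden rotation between two random spherical harmonics;
2. a matching upper bound, polynomial in $d$ at bounded distortion;
3. the exact exponents for the hinge (1.1) and for one-sided penalties on independent states;
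4. consequences for empirical minimizers and planning.

**Theorem 1.1 (Main theorem).** *Let states be uniform on the unit ball of $\mathbb R^d$. Let $d\ge6$ and $K\ge K_0$, where $K_0$ is an absolute constant, and set*
$$\Lambda=\log\binom{d+\lceil K^2\rceil}{d}.$$
*Consider tests that distinguish faithful from collapsed encoders with budget $K$, as defined in Section 3. In the worst case over the latent dimension, the number of queries needed lies between the following bounds, with absolute constants $c,C>0$.*

| Tests allowed | Lower bound | Upper bound |
|---|---|---|
| Positivity of (1.1), with the best margins $\kappa\le1$, $\alpha\le\rho\le\frac12$ | $(cK)^d$ | $(CK)^d$ |
| One-sided and passive | $(cK)^{d/2}$ | $(CK)^{d/2}$ |
| One-sided | $e^{c\Lambda}$ | $e^{C\Lambda}$ |
| Passive | $e^{c\Lambda}$ | $e^{C\Lambda}$ |
| All tests | $e^{c\Lambda}$ | $e^{C\Lambda}$ |

*For fixed $d$, the complexity in each of the last four rows is $\Theta_d(K^{d/2})$.*

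Thus in fixed dimension the hinge uses the square of the optimal number of evaluations. At fixed distortion it uses exponentially many where polynomially many suffice, and the degree of that polynomial must be of order $K^2$.

Section 2 reviews related work and Section 3 fixes the model. Sections 4–5 prove the lower bounds and Section 6 the upper bounds. Sections 7–8 treat planning and scope.

## 2. Relation to collapse examples, collision problems, and approximation

**Collapse in world models.** The closest work is [1], whose fold $s\mapsto Cs^2$ defeats variance penalties. Section 4 uses its multivariate analogue. Toso et al. [2], Xu [3] and Chen [4] exhibit bad global optima of specific JEPA objectives. Klindt, LeCun and Balestriero [5] prove identifiability in a Gaussian setting. These works study what an objective prefers. We bound what any objective can detect.

**Birthday bounds and hidden symmetry.** McAllester and Stratos [6] show that $n$ samples cannot certify more than $O(\log n)$ mutual information without distributional assumptions. Distinguishing one-to-one from two-to-one functions is the collision problem [7], and Simon's problem [8] is its hidden-symmetry form. Proposition 5.5 embeds the classical collision bound. Birthday counting does not give the high-dimensional answer, because smoothness lets a test infer collisions that it has not seen. The idea of hiding structure in random features was suggested by undetectable backdoors [9, 10].

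**Learning and query lower bounds.** Polynomial approximation of Lipschitz maps is classical. Adcock, Griebel and Maier [11] characterize their recovery from adaptive linear samples under Gaussian measure. Lower bounds for recovery do not imply lower bounds for testing. Our result shows that deciding non-collapse can be as hard as learning the whole encoder, up to a fixed power. We use Schur orthogonality, as do statistical-query lower bounds such as [12]. We also use orthogonalization of adaptive Gaussian queries [13] and random projection of manifolds [14].

**Property testing and hard negatives.** Testing through learning goes back to [15]. Matchings in a graph of violated pairs, and the resulting square-root sample bound, come from monotonicity testing [16]. Section 6 combines these ideas into a form of hard-negative sampling [17]. Proposition 4.2 adds coordinates to repair injectivity, as in outer bi-Lipschitz extension [18].

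## 3. Encoders, decoding error, and the query model

Let $S$ be the closed unit ball of $\mathbb R^d$ and $\mu$ its uniform probability measure. Throughout, $d\ge6$ and $K\ge K_0$. Constants $c,C$ are absolute and may change between lines. A subscript $d$ permits dependence on the dimension.

**Definition 3.1 (Faithful and collapsed encoders).** A smooth map $\psi:S\to\mathbb R^m$ is *admissible* if
$$\sup_S\|\psi\|\le K,\qquad \operatorname{Lip}(\psi)\le K,\qquad \operatorname{Lip}(D\psi)\le K^2.$$
Its *decoding error* is
$$e(\psi)=\inf_{g\ \mathrm{Borel}}\Big(\int_S|s-g(\psi(s))|^2\,d\mu\Big)^{1/2}.$$
An admissible map is *faithful* if $\|\psi(s)-\psi(s')\|\ge|s-s'|$ for all $s,s'$. It is *collapsed* if $e(\psi)\ge\frac12$.

Faithful maps have $e(\psi)=0$. Ignoring the code and guessing $0$ gives error less than $1$, so collapse in this sense is severe.

**Definition 3.2 (Tests).** A *query* at $s\in S$ returns $\psi(s)$ and $D\psi(s)$. A *test* is a randomized procedure that knows $d,K,m$ and makes queries, possibly adaptively. It must accept each faithful map and reject each collapsed map with probability at least $\frac23$.

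A test is *passive* if its query states are independent samples from $\mu$. It is *one-sided* if it accepts every faithful map for every outcome of its random choices, including the sample.

The test knows its query states exactly, so it has full geometric supervision. The hinge (1.1) vanishes on faithful maps for every sample when $\kappa\le1$ and $\alpha\le\rho$.

**Lemma 3.3 (Symmetry forces decoding error).** *If $\tau:S\to S$ preserves $\mu$ and $\psi\circ\tau=\psi$, then $e(\psi)^2\ge\frac14\int|s-\tau s|^2d\mu$.*

*Proof.* Put $a=g(\psi(s))=g(\psi(\tau s))$ and integrate $|s-a|^2+|\tau s-a|^2\ge\frac12|s-\tau s|^2$. ∎

Fix a smooth $\chi:[0,\infty)\to[0,1]$ that vanishes on $[0,\frac14]$, equals $1$ on $[1,\infty)$, and satisfies $|\chi'|\le2$ and $|\chi''|\le10$.

**Remark 3.4.** The admissible map $s\mapsto u+\chi(4|s-u|)(s-u)$ is not injective, and equals the identity outside $B(u,\frac14)$. For $u\sim\mu$, any $n$ queries distinguish it from the identity with probability at most $n4^{-d}$. A guarantee of polynomial cost must therefore allow exceptional states.

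## 4. Geometric obstructions for the hinge and for one-sided penalties

Give matrices the Frobenius norm and define
$$\psi_{\rm ev}(s)=\big(\tfrac K4ss^\top,\,0\big)\in\mathbb R^{d\times d}\times\mathbb R^d.$$
This map is admissible and even. Lemma 3.3 gives $e(\psi_{\rm ev})^2\ge\int|s|^2d\mu=d/(d+2)$, so it is collapsed. With $u=s-s'$ and $w=s+s'$ we have $ss^\top-s's'^\top=\frac12(uw^\top+wu^\top)$, whose squared norm is at least $\frac12|u|^2|w|^2$. Hence
$$\|\psi_{\rm ev}(s)-\psi_{\rm ev}(s')\|\ge\tfrac K6|s+s'|\,|s-s'|,\qquad \|D\psi_{\rm ev}(s)v\|\ge\tfrac K3|s|\,|v|. \tag{4.1}$$

**Proposition 4.1 (The hinge misses an even encoder).** *If $\kappa\le1$ and $\alpha\le\rho\le\frac12$, then (1.1) vanishes at $\psi_{\rm ev}$ with probability at least $1-3n(6/K)^d$.*

*Proof.* By (4.1), a local term is positive only if $|\xi_i|<3/K$. This has probability $(3/K)^d$. A pair term is positive only if $|\zeta_i+\zeta_i'|<6/K$. This has probability at most $2(6/K)^d$, since the conditioning event has probability at least $1-2^{-d}$. Take a union bound. ∎

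**Proposition 4.2 (Passive one-sided tests).** *In latent dimension $d^2+d$, every passive one-sided test uses at least $\sqrt{2/3}\,(K/72)^{d/2}$ queries.*

*Proof.* Put $\delta=6/K$. With probability at least $1-n^2(12\delta)^d$, the sample satisfies
$$|s_i+s_j|\ge12\delta\ \text{ for all }i,j,\qquad |s_i-s_j|\ge12\delta\ \text{ for }i\ne j.$$
For such a sample we construct a faithful map that agrees with $\psi_{\rm ev}$ near every $s_i$.

Let $\omega(s)=\chi(|s-s_i|/(4\delta))$ on the disjoint balls $B_i=B(s_i,4\delta)$, and let $\omega=1$ elsewhere. Set
$$w(s)=3\omega(s)s,\qquad \psi(s)=\big(\tfrac K4ss^\top,\,w(s)\big).$$
We have $|w|\le3$, $\|Dw\|\le3+K/4$ and $\|D^2w\|\le K/2+K^2/19$. Thus $\psi$ is admissible.

By (4.1), it remains to check faithfulness when $|s+s'|<\delta$. If neither point lies in a ball $B_i$, then $|w(s)-w(s')|=3|s-s'|$. Otherwise, say $s'\in B_i$. Then $s$ lies in no $B_j$, since that would give $|s_i+s_j|<9\delta$. Also $|s_i|\ge6\delta$, so
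$$|s'|\ge2\delta,\qquad |s|\ge\delta,\qquad \langle s,s'\rangle\le\delta|s'|-|s'|^2\le0.$$
Therefore
$$|w(s)-w(s')|=3|s-\omega(s')s'|\ge3|s|\ge2|s|+\delta\ge|s-s'|.$$

The test must accept $\psi$ on this sample, so it accepts $\psi_{\rm ev}$. Hence $1-n^2(72/K)^d\le\frac13$. ∎

An unrestricted test exposes $\psi_{\rm ev}$ by querying $s$ and $-s$. To defeat all tests, we must hide the symmetry.

## 5. Hidden symmetry and the query lower bound

Put $p=\lfloor d/2\rfloor\ge3$ and write $s=(x,y,t)\in\mathbb R^p\times\mathbb R^p\times\mathbb R^{d-2p}$. The encoder will add a random function of $x$ to a random function of $y$. If the two functions are independent, it is faithful. If they differ by a rotation, it cannot tell which direction came from which block.

### 5.1. A harmonic feature map

We recall standard facts from [19, Chapter 2]. The space $\mathcal H_j$ of real spherical harmonics of degree $j\ge1$ on $\mathbb S^{p-1}$ has dimension
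$$D_j=\binom{j+p-2}{p-2}+\binom{j+p-3}{p-2}.$$
These spaces carry inequivalent, absolutely irreducible representations of $O(p)$. The addition formula provides equivariant unit vectors $Y_j(\theta)\in\mathcal H_j$ with $\langle Y_j(\theta),Y_j(\theta')\rangle=P_j(\theta\cdot\theta')$. Here
$$P_j(r)=\mathbb E\big(r+\mathrm i\xi\sqrt{1-r^2}\big)^j, \tag{5.1}$$
where $\xi$ is a coordinate of a uniform point of $\mathbb S^{p-2}$. Moreover,
$$P_j'(1)=\nu_j:=\frac{j(j+p-2)}{p-1}\ge j,\qquad P_j''(1)=\nu_j\frac{(j-1)(j+p-1)}{p+1}\le\nu_j^2.$$

Fix $k\ge1$ and set
$$\mathcal H=\mathcal H_k\oplus\mathcal H_{k+1},\qquad Y=2^{-1/2}(Y_k,Y_{k+1}),\qquad \nu=\nu_{k+1}.$$
Let $\pi$ be the representation on $\mathcal H$, so that $\pi(U)Y(\theta)=Y(U\theta)$. For Haar-distributed $U\in O(p)$, Schur orthogonality gives
$$\mathbb E_U\big(\operatorname{tr}\pi(U)M\big)^2\le\|M\|_F^2/D_k \tag{5.2}$$
for every linear map $M$ on $\mathcal H$.

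Fix smooth cutoffs $\chi_0,\chi_1$ with values in $[0,1]$. The first equals $1$ on $[0,\frac1{20}]$ and $0$ on $[\frac1{10},\infty)$. The second equals $0$ on $[0,\frac1{40}]$ and $1$ on $[\frac1{20},\infty)$. On the unit ball of $\mathbb R^p$ define
$$u(x)=\big(\chi_0(|x|)x,\ |x|^2\big),\qquad \widetilde Y(x)=\chi_1(|x|)\,Y(x/|x|).$$

**Lemma 5.1 (Dimension-free geometry).** *The map $(u,\widetilde Y)$ is $c_1$-co-Lipschitz for an absolute $c_1\in(0,1]$. The derivatives of $\widetilde Y$ of orders $1,2,3$ have norms at most $C\sqrt\nu$, $C\nu$, $C\nu^3$, respectively.*

*Proof.* Let $\Gamma=(P_k+P_{k+1})/2$. The number $z=r+\mathrm i\xi\sqrt{1-r^2}$ satisfies $|z|\le1$ and $|1+z|^2\le2+2r$. By (5.1),
$$\Gamma(r)=\tfrac12\mathbb E\,z^k(1+z)\le\sqrt{(1+r)/2}\le1-\tfrac14(1-r).$$
Thus $\|Y(\theta)-Y(\theta')\|\ge\frac12|\theta-\theta'|$. For unit vectors $v,v'$ and scalars $b,b'\ge0$ we have $|bv-b'v'|^2=(b-b')^2+bb'|v-v'|^2$. So every chord of $\widetilde Y$ is at least half the corresponding chord of $x\mapsto\chi_1(|x|)x/|x|$.

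It now suffices to treat $x\mapsto(u(x),\chi_1(|x|)x/|x|)$. Any two points lie in a plane through the origin, so we may take $x\in\mathbb R^2$. This fixed smooth map records the radius, records $x$ when $|x|\le\frac1{20}$, and records $x/|x|$ when $|x|\ge\frac1{20}$. It is an injective immersion of the closed disc, hence co-Lipschitz.

Let $\gamma$ be the restriction of $Y$ to a unit-speed great circle. Differentiating $\langle\gamma(a),\gamma(b)\rangle=\Gamma(\cos(a-b))$ gives
$$\|\gamma'\|^2=\Gamma'(1)\le\nu,\qquad \|\gamma''\|^2=\Gamma'(1)+3\Gamma''(1)\le4\nu^2.$$
Since $\gamma$ is a trigonometric polynomial of degree at most $k+1$, Bernstein's inequality gives $\|\gamma'''\|\le(k+1)^3\le\nu^3$.

Along any unit-speed line, $\widetilde Y=\chi_1(r)\gamma(\vartheta)$ in planar polar coordinates. The first three derivatives of $r$ and $\vartheta$ are bounded by absolute constants where $r\ge\frac1{40}$. The chain rule and polarization finish the proof. ∎

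### 5.2. Two random encoders

Let $m_0=\lceil C_1d\log\nu\rceil$, with $C_1$ a large absolute constant. For linear maps $\Xi,\Xi':\mathcal H\to\mathbb R^{m_0}$ define
$$\psi(x,y,t)=\frac3{c_1}\Big(u(x),\ u(y),\ t,\ \frac{\Xi\widetilde Y(x)+\Xi'\widetilde Y(y)}{\sqrt{m_0}}\Big)\in\mathbb R^{d+2+m_0}. \tag{5.3}$$
In the *independent model*, $\Xi$ and $\Xi'$ are independent standard Gaussian matrices. In the *coupled model*, $\Xi$ is standard Gaussian and $\Xi'=\Xi\pi(U)$, with an independent Haar-distributed $U$.

We use the matrix deviation inequality [20, Theorem 9.1.1]. For a standard Gaussian matrix $\mathbf G$ with $m_0$ rows, a standard Gaussian vector $g$ and a bounded set $\mathcal T$, it states that
$$\mathbb E\sup_{w\in\mathcal T}\big|\|\mathbf Gw\|-\sqrt{m_0}\|w\|\big|\le C\,\mathbb E\sup_{w\in\mathcal T}|\langle g,w\rangle|. \tag{5.4}$$

**Lemma 5.2 (Faithfulness and collapse).** *There is an absolute $c_0\in(0,1)$ with the following property. If $\nu\le c_0K^2$, then (5.3) is faithful with probability at least $0.99$ in the independent model, and collapsed with probability at least $0.99$ in the coupled model.*

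*Proof.* **Step 1: random projection.** In the independent model, put $V(s)=(\widetilde Y(x),\widetilde Y(y))$ and $\Pi=m_0^{-1/2}[\Xi\ \ \Xi']$. Let $\mathcal W$ consist of the vectors
$$V(s),\qquad \int_0^1DV(s'+r(s-s'))v\,dr,\qquad D^2V(s)[v,v'],$$
for $s,s',v,v'\in S$. This set contains $0$, the unit directional derivatives of $V$, and its difference quotients.

Let $\mathcal T$ be the image of $\mathcal W$ under the $1$-Lipschitz map $w\mapsto w/\max(1,\|w\|)$. By Lemma 5.1, $\mathcal T$ is a union of three $C\nu^3$-Lipschitz images of $S^4$. Its covering number at radius $r\le1$ is therefore at most $3(C\nu^3/r)^{4d}$. Since $\mathcal T$ lies in the unit ball, Dudley's entropy integral bounds the right side of (5.4) by $C\sqrt{d\log\nu}$. For large $C_1$, Markov's inequality gives, with probability at least $0.99$,
$$\big|\|\Pi w\|-\|w\|\big|\le\tfrac{c_1}2\max(1,\|w\|)\qquad(w\in\mathcal W). \tag{5.5}$$

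**Step 2: faithfulness.** On this event, $\psi$ and its first two derivatives are bounded by $C$, $C\sqrt\nu$ and $C\nu$. So $\psi$ is admissible if $c_0$ is small.

For $s\ne s'$, let $w$ be the difference quotient of $V$, and let $q$ be that of $(u(x),u(y),t)$. Lemma 5.1 gives $|q|+\|w\|\ge c_1$. Considering $\|w\|\ge1$ and $\|w\|<1$ separately in (5.5) gives $|q|+\|\Pi w\|\ge c_1/2$. Hence $\|(q,\Pi w)\|\ge c_1/3$, and $\psi$ is faithful.

**Step 3: admissibility in the coupled model.** Restricting Step 2 to $y=0$, $t=0$ bounds $m_0^{-1/2}\Xi\widetilde Y$ and its first two derivatives by $C$, $C\sqrt\nu$, $C\nu$. These bounds involve only $\Xi$, so they hold with probability at least $0.99$ in the coupled model too. There $\Xi'\widetilde Y(y)=\Xi\widetilde Y(Uy)$ obeys the same bounds. Thus $\psi$ is admissible for small $c_0$.

**Step 4: collapse.** On $\Omega=\{s\in S:|x|,|y|\ge\frac1{10}\}$ write $x=r\theta$ and $y=r'\phi$, with unit vectors $\theta,\phi$. There the coupled encoder depends only on $r$, $r'$, $t$ and $Y(\theta)+Y(U\phi)$. It is therefore invariant under
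$$\tau(r\theta,\,r'\phi,\,t)=(rU\phi,\ r'U^{-1}\theta,\ t),$$
extended by the identity outside $\Omega$.

Under $\mu$, the directions $\theta,\phi$ are independent, uniform, and independent of $(r,r',t)$. So $\tau$ preserves $\mu$. On $\Omega$ we have $|s-\tau s|^2=(r^2+r'^2)|\theta-U\phi|^2$, and the last factor has mean $2$. Lemma 3.3 yields
$$e(\psi)^2\ge\frac12\int_\Omega(|x|^2+|y|^2)\,d\mu\ge\frac12\Big(\frac{2p}{d+2}-\mu(S\setminus\Omega)\Big).$$
The variable $|x|^2$ has law $\mathrm{Beta}(\frac p2,\frac{d+2-p}2)$, so $\mathbb E|x|^{-2}=d/(p-2)\le7$. Markov's inequality for $x$ and $y$ gives $\mu(S\setminus\Omega)\le0.14$. Since $2p/(d+2)\ge\frac23$, we obtain $e(\psi)^2>\frac14$. ∎

### 5.3. Statistical control of adaptive queries

**Lemma 5.3 (Hidden rotation).** *Suppose a randomized procedure adaptively chooses $n$ pairs $(v_i,w_i)\in\mathcal H^2$ and observes $(\Xi v_i,\Xi'w_i)$. The laws of its output in the two models differ in total variation by at most $7n\sqrt{m_0/D_k}$.*

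*Proof.* Put $\zeta=n\sqrt{m_0/D_k}$. We may assume that $\zeta\le1$ and, by conditioning on the random seed, that the procedure is deterministic.

We may also assume that $(v_i)$ and $(w_i)$ are each orthonormal. Indeed, replace a query vector by its normalized component orthogonal to the earlier ones, or by any new orthogonal unit vector if that component is zero. The original answers can be recovered by linearity.

Let $\mathbf A,\mathbf B\in\mathbb R^{m_0\times n}$ have columns $a_i=\Xi v_i$ and $b_i=\Xi'w_i$, and put $\mathbf Z=[\mathbf A\ \ \mathbf B]$. In the independent model, the law $\mathbb P_0$ of $\mathbf Z$ is standard Gaussian. Let $\mathbb P_U$ be its law in the coupled model, given $U$. The query vectors are functions of $\mathbf Z$. Define
$$\Theta_{ij}=\langle v_i,\pi(U)w_j\rangle,\qquad E=\begin{pmatrix}0&\Theta\\ \Theta^\top&0\end{pmatrix}.$$

Given the earlier answers, the next query is fixed, and $\Xi$ is Gaussian conditioned on the linear equations observed so far. Each answer thus has the conditional law it would have if the realized queries had been chosen in advance. Multiplying conditional densities shows that, on $\{\|\Theta\|\le\frac12\}$, the density of $\mathbb P_U$ is given by the formula for $m_0$ independent $N(0,I+E)$ rows.

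On this set, the likelihood ratio $L$ of $\mathbb P_U$ to $\mathbb P_0$ satisfies
$$\begin{aligned}-\log L&=\tfrac{m_0}2\log\det(I+E)+\tfrac12\operatorname{tr}\mathbf Z\big((I+E)^{-1}-I\big)\mathbf Z^\top\\ &\le|\operatorname{tr}\mathbf A\Theta\mathbf B^\top|+\|\mathbf ZE\|_F^2.\end{aligned}$$
Here we used $\log\det(I+E)\le\operatorname{tr}E=0$, the identity $(I+E)^{-1}=I-E+E(I+E)^{-1}E$, and $\|(I+E)^{-1}\|\le2$. Since $1-L\le-\log L$,
$$\mathrm{TV}(\mathbb P_0,\mathbb P_U)\le\mathbb E_0\Big[4\|\Theta\|_F^2+|\operatorname{tr}\mathbf A\Theta\mathbf B^\top|+\|\mathbf A\Theta\|_F^2+\|\mathbf B\Theta^\top\|_F^2\Big]. \tag{5.6}$$
The first term accounts for the event $\|\Theta\|>\frac12$.

The law $\mathbb P_0$ does not depend on $U$. We can therefore average (5.6) over $U$ with all queries and answers held fixed. Apply (5.2) to each term.

- Each entry of $\Theta$ has second moment at most $1/D_k$. Hence $\mathbb E_U\|\Theta\|_F^2\le n^2/D_k\le\zeta^2$.
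- We have $\operatorname{tr}\mathbf A\Theta\mathbf B^\top=\operatorname{tr}\pi(U)M$, where $M=\sum_{i,j}\langle a_i,b_j\rangle w_jv_i^\top$. By orthonormality, $\mathbb E_0\|M\|_F^2=\mathbb E_0\|\mathbf A^\top\mathbf B\|_F^2=n^2m_0$. So the second term averages to at most $\zeta$.
- We have $(\mathbf A\Theta)_{lj}=\langle\sum_i\mathbf A_{li}v_i,\pi(U)w_j\rangle$. Hence $\mathbb E_U\|\mathbf A\Theta\|_F^2\le n\|\mathbf A\|_F^2/D_k$, which has mean $\zeta^2$. The last term is symmetric.

The sum is at most $\zeta+6\zeta^2\le7\zeta$. Convexity of total variation completes the proof. ∎

### 5.4. Principal lower bound

A *linear query* applies a linear functional on $C^\infty(S)$ to every coordinate of $\psi$. Examples are a value, a partial derivative of any order at a point, and an exact weighted integral. A query in the sense of Definition 3.2 consists of $d+1$ linear queries.

**Theorem 5.4 (Indistinguishable faithful and collapsed encoders).** *Let $d\ge6$ and $K\ge K_0$. For some $m$ with $d\le m\le Cd\log K$, there are probability laws $\mathcal D_+$ on faithful maps and $\mathcal D_-$ on collapsed maps $S\to\mathbb R^m$ with the following property. For every randomized adaptive procedure making at most $(d+1)e^{c\Lambda}$ linear queries, the laws of its output under $\mathcal D_+$ and $\mathcal D_-$ differ by at most $\frac1{20}$ in total variation.*

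*In particular, every test in this latent dimension needs more than $e^{c\Lambda}$ queries.*

*Proof.* Take $k=\lfloor c_2\min(K^2,K\sqrt d)\rfloor$, with $c_2$ small. For large $K_0$ we have $k\ge1$, and
$$\nu\le2k+Ck^2/d\le c_0K^2.$$
Let $\mathcal D_\pm$ be the laws of (5.3) in the two models, conditioned on the conclusions of Lemma 5.2.

A linear query to (5.3) is determined by $\Xi v$ and $\Xi'w$, where $v,w$ result from applying the functional to $\widetilde Y(x)$ and $\widetilde Y(y)$. By Lemma 5.3, $n$ linear queries give total variation at most
$$0.02+7n\sqrt{m_0/D_k}. \tag{5.7}$$

We next compare $D_k$ with $e^\Lambda$. The function
$$b(i,j)=\log\binom{i+j}{i}=\sum_{l=1}^i\log(1+j/l)$$
is symmetric and increasing. It satisfies $b(i,rj)\le r\,b(i,j)$ for integers $r\ge1$. Since $p-2\ge d/7$,
$$\log D_k\ge b(p-2,k)\ge c\,b\big(d,\lceil\min(K^2,K\sqrt d)\rceil\big).$$
If $K\le\sqrt d$, the right side is $c\Lambda$. If $K>\sqrt d$, it is at least $cd\log(1+K/\sqrt d)$, while
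$$\Lambda\le d\log\big(e(1+2K^2/d)\big)\le Cd\log(1+K/\sqrt d).$$
In both cases $\log D_k\ge c_3\Lambda$ for an absolute $c_3>0$.

For $n\le(d+1)e^{c_3\Lambda/4}$, the second term of (5.7) is at most
$$Cd^{3/2}(\log K)^{1/2}e^{-c_3\Lambda/4}. \tag{5.8}$$
Fix an integer $j\ge12/c_3$. When $K^2\ge j$, we have both $\Lambda\ge j\log(d/j)$ and $\Lambda\ge2\log K$. Averaging these bounds shows that (5.8) is at most $C(\log K)^{1/2}K^{-c_3/4}$, uniformly in $d$. This is below $0.03$ for $K\ge K_0$. ∎

### 5.5. The exact exponent in fixed dimension

**Proposition 5.5.** *For each $d\ge6$ and $K\ge K_0$, there is a latent dimension $m\le C_dK^d$ in which every test needs at least $c_dK^{d/2}$ queries.*

*Proof.* We may assume that $K$ is large in terms of $d$. Choose a smooth $\varphi\ge0$, compactly supported in $(-1,1)^d$, whose integer translates sum to $1$. Require also that $\varphi=1$ on a centered cube $Q$ of volume $0.99$.

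Put $h=C_d/K$ and $I=\{j\in\mathbb Z^d:|j|_\infty\le1+1/h\}$. For $\sigma:I\to I$, with $(\mathbf e_j)$ the standard basis of $\mathbb R^I$, define
$$\psi_\sigma(s)=\Big(\big(he^{\mathrm i\pi s_l/(2h)}\big)_{l\le d},\ \ 2^d\sum_{j\in I}\varphi(s/h-j)\,\mathbf e_{\sigma(j)}\Big).$$
These maps are admissible when $C_d$ is large.

Suppose $\sigma$ is injective. If $|s-s'|_\infty\le2h$, the first block separates $s,s'$ by at least $|s-s'|$. Otherwise the second blocks are orthogonal. Each has norm at least $2^{d/2}\ge2$, because at most $2^d$ weights are nonzero and they sum to $1$. Thus $\psi_\sigma$ is faithful.

Now consider the indices $j$ whose cube $h(j+Q)$ lies in $S$ and in an open orthant. Group them by orthant and by residue modulo $4\mathbb Z^d$. The groups have asymptotically equal sizes as $h\to0$. After discarding a vanishing fraction of the indices, each group has $M\ge c_dK^d$ members, and the remaining cubes have total $\mu$-measure at least $0.98$.

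Match each group with the group having the opposite orthant and the same residue, by a uniformly random bijection. Choose $\sigma$ uniformly among maps that repeat a value exactly on matched pairs. The map $\tau$ that exchanges matched cubes by translation preserves $\mu$ and $\psi_\sigma$. On these cubes $\langle s,\tau s\rangle\le0$. Lemma 3.3 gives
$$e(\psi_\sigma)^2\ge\tfrac12\big(\tfrac d{d+2}-0.02\big)>\tfrac14.$$

A query is determined by at most $2^d$ values of $\sigma$. Until a matched pair is inspected, the values seen have the same law as for a uniformly random injection. A run against a random injection is independent of the matching. It therefore inspects a matched pair with probability at most $(2^dn)^2/M$. A test needs this bound to be at least $\frac13$. ∎

## 6. Sharpness: the hinge with mined pairs

Fix $0<\varepsilon\le\frac12$ and put $\rho=\varepsilon/4$ and $\eta=\varepsilon^2/1000$. Call $(s,s')$ a *collision* of $\psi$ if
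$$|s-s'|\ge\rho\qquad\text{and}\qquad\|\psi(s)-\psi(s')\|\le\rho/2.$$
Faithful maps have no collisions. On a collision, the pair hinge with $\alpha=\rho$ is at least $\rho^2/4$. We first learn a surrogate for $\psi$ and then use it to locate a collision.

### 6.1. A polynomial surrogate

**Lemma 6.1.** *Let $k=\lceil80K^2/\eta^2\rceil$ and $n_\varepsilon=k\binom{d+k}d$. From the values of an admissible $\psi$ at $n_\varepsilon$ independent uniform states, one can compute a polynomial map $f$ such that $\|f-\psi\|_{L^2(\mu)}\le\eta/2$ with probability at least $0.9$. Moreover, $\log n_\varepsilon\le C\varepsilon^{-4}\Lambda$.*

*Proof.* Consider the classical operator $\mathcal Lq=\operatorname{div}((I-ss^\top)\nabla q)$. Since $(I-ss^\top)s=0$ on $\partial S$, integration by parts gives
$$-\int q'\,\mathcal Lq\,d\mu=\int\nabla q'\cdot(I-ss^\top)\nabla q\,d\mu.$$
So $\mathcal L$ is symmetric. It does not raise degrees, and it multiplies the leading part of a degree-$j$ polynomial by $-j(j+d)$. The orthogonal polynomials of degree $j$ are therefore eigenfunctions with this eigenvalue.

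Let $\psi_j$ be the component of $\psi$ in that eigenspace. Bessel's inequality for the displayed form gives
$$\sum_jj(j+d)\|\psi_j\|_{L^2}^2\le\int\|D\psi\|_F^2\,d\mu\le dK^2.$$
Polynomials are dense in $L^2(\mu)$, so truncation at degree $k$ has squared error at most $K^2/k$.

Let $q_1,\dots,q_N$, with $N=\binom{d+k}d$, be an orthonormal basis of the polynomials of degree at most $k$. Estimate each coefficient $\int q_l\psi\,d\mu$ by its sample mean, and let $f$ be the resulting polynomial. The variances sum to at most $K^2N/n_\varepsilon=K^2/k$. Thus $\mathbb E\|f-\psi\|_{L^2}^2\le\eta^2/40$, and Markov's inequality applies.

Finally, $\log n_\varepsilon\le2b(d,k)\le C\varepsilon^{-4}\Lambda$, with $b$ as in Section 5.4. ∎

### 6.2. A fractional matching of collisions

Let $f:S\to\mathbb R^m$ be $L$-Lipschitz, with $L\ge1$, and put $h=\rho/(16L)$. Partition $S$ into $N\le(3/h)^d$ Borel cells $S_i$, each within distance $h$ of a point $o_i\in S$. Join $i$ and $j$ by an edge if
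$$|o_i-o_j|\ge3\rho/2\qquad\text{and}\qquad\|f(o_i)-f(o_j)\|\le\rho/4.$$

Process the edges in order, giving each the largest weight $w_{ij}$ allowed by the constraints $\sum_jw_{ij}\le\mu(S_i)$. Call a vertex *saturated* if its constraint is an equality. At the end, every edge has a saturated endpoint. At most $N$ edges have positive weight, since each such edge saturates a new vertex.

Let $W=W(f)$ be the total edge weight. If $W>0$, draw a *mined pair* by choosing an edge with probability $w_{ij}/W$ and then a uniform point in each of its two cells. This uses $f$ alone.

**Lemma 6.2 (Mining collisions).** *Suppose $\|f-\psi\|_{L^2(\mu)}\le\eta$.*

*(a) If $W>0$, the mined pair is a collision of $\psi$ with probability at least $1-\varepsilon^2/(160W)$. In particular, $W\le\varepsilon^2/160$ if $\psi$ is faithful.*

*(b) If $e(\psi)\ge\varepsilon$, then $W\ge\varepsilon^2/16$.*

*Proof.* Let $B=\{\|f-\psi\|>\rho/16\}$. Then $\mu(B)\le256\eta^2/\rho^2\le\varepsilon^2/160$.

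(a) Points $s,s'$ in joined cells satisfy $|s-s'|\ge\rho$ and $\|f(s)-f(s')\|\le3\rho/8$. They form a collision unless one lies in $B$. By the weight constraints, this has probability at most
$$\sum_{i:\,\mu(S_i)>0}\frac{\sum_jw_{ij}}W\cdot\frac{\mu(B\cap S_i)}{\mu(S_i)}\le\frac{\mu(B)}W.$$

(b) The saturated cells have total measure at most $2W$. If all cells are saturated, then $W=\frac12$ and we are done. Otherwise decode $z$ as $o_i$, where $i$ minimizes $\|z-f(o_i)\|$ among the unsaturated vertices.

Let $s\in S_j\setminus B$ with $j$ unsaturated. Then $\|\psi(s)-f(o_j)\|\le\rho/8$, so the index $i$ decoded from $\psi(s)$ satisfies $\|f(o_i)-f(o_j)\|\le\rho/4$. Two unsaturated vertices are never joined. Hence $|o_i-o_j|<3\rho/2$ and $|s-o_i|\le2\rho$. On all other states the error is at most $2$. Therefore
$$\varepsilon^2\le e(\psi)^2\le\varepsilon^2/4+4\big(2W+\varepsilon^2/160\big),$$
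which implies (b). ∎

### 6.3. Matching upper bounds

**Theorem 6.3.** *In every latent dimension, each procedure below rejects every admissible $\psi$ with $e(\psi)\ge\varepsilon$ with probability at least $\frac23$.*

*(a) Learn $f$ from $n_\varepsilon$ samples. If $W(f)>0$, query one mined pair and reject if it is a collision.*

*(b) Learn $f$ from $n_\varepsilon$ samples and reject if $W(f)\ge\varepsilon^2/16$.*

*(c) Draw $C\varepsilon^{-2}(192K/\varepsilon)^{d/2}$ independent states and reject if any two form a collision.*

*(d) Reject if (1.1) is positive, with $\kappa=1$, $\alpha=\rho$ and $n\ge C\varepsilon^{-4}(192K/\varepsilon)^d$.*

*Procedures (a), (c) and (d) always accept faithful maps. Procedure (b) accepts them with probability at least $0.9$.*

*Proof.* Parts (a) and (b) follow from Lemmas 6.1 and 6.2. In (a), the rejection probability is at least $0.9^2$.

For (c) and (d), apply the construction of Section 6.2 to $f=\psi$ and $L=K$, for the analysis only. Put $N_0=\lceil(192K/\varepsilon)^d\rceil\ge N$. All pairs from joined cells are collisions, and $W\ge\varepsilon^2/16$.

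The set of collisions has $\mu\otimes\mu$-measure at least $\sum_{i<j}w_{ij}^2\ge W^2/N_0$. Conditioning on $|s-s'|\ge\rho$ only increases its probability. This proves (d).

For (c), put $v=W/(2N_0)$. For each edge choose $\lfloor w_{ij}/v\rfloor$ pairs of sets of measure $v$, one in $S_i$ and one in $S_j$. The weight constraints allow all these sets to be disjoint. There are at least $W/v-N_0=N_0$ pairs.

Take a Poisson sample of mean size $t=8\sqrt{N_0}/W$, so that $tv=4/\sqrt{N_0}\le1$. Independently for each pair, it meets both sets with probability $(1-e^{-tv})^2\ge4/N_0$. It thus contains a collision with probability at least $1-e^{-4}$. Its size exceeds $2t\le256\sqrt{N_0}/\varepsilon^2$ with probability at most $1/t$. This proves (c). ∎

*Proof of Theorem 1.1.* The lower bounds are Propositions 4.1, 4.2 and 5.5 and Theorem 5.4. The upper bounds are Theorem 6.3 with $\varepsilon=\frac12$. ∎

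## 7. Empirical minimizers and planning as corollaries

For the negative result, take the action set to be $S$ and let
$$G(s,a)=s,\qquad F(z,a)=z,\qquad \ell(s,a)=|s-a|^2,$$
with stage cost $\ell$ and no terminal cost. Every encoder has zero prediction loss, and the optimal cost is zero. Any planner that reads only $\psi(s_0)$ has horizon-$T$ regret at least $Te(\psi)^2$ on average over $s_0\sim\mu$, whatever cost head it uses.

**Corollary 7.1 (Limits on every regularizer).** *For this system, let $n\le e^{c\Lambda}$, with $c$ as in Theorem 5.4.*

*(a) Let $\widehat{\mathcal N}\ge0$ be a randomized penalty computed from $\Phi$ and $n$ adaptive queries to $H$. Suppose it vanishes with probability at least $0.9$ whenever $\Phi\circ H$ is faithful. Then there are a smooth bi-Lipschitz $H$ and a class of two linear encoders, one of which recovers the state isometrically, with the following property. With probability at least $0.85$, for every regularization weight, some global empirical minimizer has average regret at least $T/4$.*

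*(b) Let any rule choose between two linear encoders after $n$ adaptive queries to $H$. There is an instance with smooth bi-Lipschitz $H$ in which one encoder is faithful and the other collapsed, and the rule chooses the collapsed one with probability at least $0.45$.*

*Proof.* (a) Take $H(s)=(s,\psi(s))$ and the two block projections, padding the first with zeros. A query to $H$ reveals no more than a query to $\psi$. The penalty of the second projection vanishes with probability at least $0.9$ under $\mathcal D_+$, hence at least $0.85$ under $\mathcal D_-$. The latter bound holds for some fixed collapsed $\psi$. On that event its objective is zero.

(b) Take $H=(\psi^1,\psi^2)$ and the two block projections. Let $q$ be the probability of choosing the first under $\mathcal D_+\otimes\mathcal D_+$. By Theorem 5.4, the rule chooses the collapsed encoder with probability at least $q-0.05$ under $\mathcal D_-\otimes\mathcal D_+$, and at least $1-q-0.05$ under $\mathcal D_+\otimes\mathcal D_-$. One of these is at least $0.45$. ∎

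In (a), coverage is uniform, the $C^{1,1}$ budget is independent of $d$, and the approximation and optimization errors are zero. The class has only two members. So no sharper entropy estimate in [1] could remove this obstruction. Part (b) also covers objectives that prefer some faithful encoders to others, although its faithful encoder need not be affine in the state.

Conversely, an every-minimizer guarantee holds at the matching cost, for any dynamics on $S$.

**Corollary 7.2 (Every approximate minimizer is decodable).** *Let $0<\varepsilon\le\frac12$ and $0<\delta<1$. Consider a class of pairs $(\Phi,F)$ such that:*

- *every $\Phi\circ H$ is admissible;*
- *the encoders have a given $(\varepsilon^2/2000)$-net in the uniform norm, consisting of $M$ members of the class;*
- *some pair is faithful and has squared prediction residual at most $\beta$ everywhere.*

*There is an encoder-only penalty, computed from $Cn_\varepsilon\log(2M/\delta)$ independent samples $(s,H(s))$ with $s\sim\mu$, such that the following holds with probability at least $1-\delta$. For every weight $\lambda>\beta+\varepsilon_{\rm train}$, every $\varepsilon_{\rm train}$-approximate empirical minimizer has $e(\Phi\circ H)<\varepsilon$ and empirical prediction loss at most $\beta+\varepsilon_{\rm train}$.*

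*Proof.* Split the sample into $C\log(2M/\delta)$ blocks of size $n_\varepsilon$. Run procedure (b) of Theorem 6.3 on each block for each net element. Give $\Phi$ penalty $1$ if a majority of the blocks reject its nearest net element, and $0$ otherwise.

By Hoeffding's inequality and a union bound, with probability at least $1-\delta$ every net element has a surrogate within $\eta/2$ in a majority of the blocks. These surrogates are within $\eta$ of $\Phi\circ H$ for every $\Phi$ assigned to that element. By Lemma 6.2, the penalty is $0$ on faithful encoders and $1$ whenever $e(\Phi\circ H)\ge\varepsilon$.

As in [1], compare with the faithful pair. Every approximate minimizer has objective at most $\beta+\varepsilon_{\rm train}<\lambda$, which gives both claims. ∎

## 8. Discussion: scope and open questions

The upper bounds use the known uniform state law and exact state labels. Building the matching can take exponential time, although it needs no queries. The conclusion is average decodability, so worst-case planning bounds such as those of [1] do not follow from it. By Remark 3.4, pointwise injectivity cannot be certified at polynomial cost.

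The lower bounds are worst-case over observation maps, which are accessed only through queries. They do not exclude cheaper guarantees for structured observations. Nor do they exclude regressing directly onto the state when the class permits it, since that objective rejects most faithful encoders.

Three questions remain. We do not determine the constant in the exponent $\Theta(\Lambda)$. We do not treat distortion close to $1$ or dimensions $d<6$. Finally, Theorem 5.4 uses latent dimension $O(d\log K)$, and the answer may be smaller when the latent and state dimensions are equal.

## 9. Conclusion

On the ball, for $d\ge6$ and $K\ge K_0$, excluding severe collapse costs $\binom{d+\lceil K^2\rceil}{d}^{\Theta(1)}$ evaluations. The local–global hinge is exponentially more expensive at bounded distortion because it combines independent sampling with exact one-sidedness. Giving up either feature makes the cost polynomial in $d$. No choice of penalty, sampling rule or derivative information lowers the degree of that polynomial below order $K^2$.
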